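# Adaptive Withholding: Exact Selective Risk Control with a Polylogarithmic Holdout for Stable, Regular Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal selective prediction controls a bounded risk on the instances where a model is trusted, but the labels spent on calibration are normally lost to training. We introduce *adaptive withholding*, which releases labels to the learner in stages and keeps back mostly those near the current deployment cutoff. For every learner, it controls the marginal deployment risk in finite samples under exchangeability, and the selective deployment risk under i.i.d. sampling.

Suppose further that the data are i.i.d., that deleting $k$ of the $n$ labels moves the fit by $\tilde O(\sqrt{k/n})$, and that the risk curve is regular. Then $O(\log n/\log\log n)$ fits give a model trained on all but polylogarithmically many labels and calibrated with mean squared error $\tilde O(1/n)$. If the power curve is also smooth, the power is within $\tilde O(1/n)$ of an oracle that trains on every label and knows the distribution. In a Gaussian example, reserving any number of labels up to $n/2$ for calibration loses at least order $n^{-1/2}$.

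Among black-box procedures that refit on subsamples, our trade-off between fits, omitted labels and selective calibration error is minimax optimal up to logarithms. If the holdout sets are chosen independently of the data, the same accuracy and holdout size require $\tilde\Omega(\sqrt n)$ fits.

## 1 Introduction

A selective predictor answers on some instances and abstains on the others (Geifman and El-Yaniv, 2017). Bai and Jin (2026) showed how to make this choice with a finite-sample guarantee on any bounded risk, such as the money spent on an inactive compound or the error of a clinical forecast. Their method, SCoRE, takes a predictor and a score as given. It uses separate labeled data to decide how small a score must be for the prediction to be trusted.

When one labeled sample must serve both purposes, training and calibration compete. Reserving $K$ of $n$ labels leaves a calibration variance of order $1/K$. If the model is still improving at sample size $n$, it also costs order $K/n$ in power. The best balance loses order $n^{-1/2}$.

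For a binary risk, the data can be reused by imputing the one value of the test risk that matters (Bai and Jin, 2024). A continuous risk has no such value, and Bai and Jin (2026) leave data-driven scores as an open problem. We address the following form of it.

> *Can the same $n$ labels train the predictor, train the score and calibrate the decision, each almost as well as if it had all $n$ labels, while the risk remains exactly controlled for every learner?*

For stable learners with regular risk curves, we show that the answer is yes, with few refits. The procedure needs to choose *which* labels to withhold.

### 1.1 Our contributions

**Validity.** We construct a risk-adjusted e-value for a predictor and score trained on the calibration data. No test label is imputed or searched over. For every learner and every risk in $[0,1]$, the procedure controls the marginal deployment risk under exchangeability. Its selective version controls the selective deployment risk for every test batch size under i.i.d. sampling (Theorem 4.1).

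**Accuracy and power.** For i.i.d. data, under a stability and regularity condition (Assumption 4.2), $F$ fits and a holdout of about $K$ labels calibrate as accurately as $n^{1-1/F}K^{1/F}$ fresh labels, up to logarithms (Theorem 4.3). Polylogarithmic $K$ and $F$ therefore give error $\tilde O(1/n)$. Under a further smoothness condition, the power lost against a full-data oracle is also $\tilde O(1/n)$ (Corollary 4.6). These rates take the stability constant to be polylogarithmic and the assumptions to hold with probability $1-O(1/n)$.

**Optimality.** Consider procedures that access the learner only by refitting on subsamples. For the selective risk, Theorems 4.3 and 5.1 give the following worst-case mean squared calibration errors over stable, regular learners.

| Choice of holdout sets | Error with $F$ fits and at most $K$ labels omitted |
|---|---|
| One split | at least of order $1/K$ |
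| Independent of the data | at least of order $\min\{(nF)^{-2/3},(F^2nK)^{-1/2}\}$ |
| Adaptive | $(n/K)^{1/F}/n$, upper and lower bounds up to logarithms |

The table applies when $K\ge C\log^8n$ and $(n/K)^{1/F}\ge\log n$. With a polylogarithmic holdout, adaptivity reduces the number of fits needed for error $\tilde O(1/n)$ from $\tilde\Omega(\sqrt n)$ to $\Theta(\log n/\log\log n)$. Proposition 5.2 gives a Gaussian model in which sample splitting, including SCoRE, loses polynomially more power than our method.

**Paper outline.** Section 2 gives the setup and related work. Section 3 develops the basic statistic, and Section 4 builds and analyzes the procedure. Section 5 contains the lower bounds and Section 6 an extension to prediction sets. Longer proofs are in the appendix.

## 2 Problem setup

### 2.1 Deployment risk of a trained model

We observe $Z_i=(X_i,Y_i)$ for $i\in[n]$ and test features $X_{n+1},\dots,X_{n+m}$. A *fit* $\varphi=(s,L)$ consists of a score $s:\mathcal X\to[0,1]$ and a risk function $L:\mathcal X\times\mathcal Y\to[0,1]$. The risk function is the loss of the trained predictor, so it may change with the training data.

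A *learner* is a measurable map from labeled datasets to fits; for a randomized learner we condition on its seed. We write $\varphi_{-M}$ for the fit trained without the indices $M\subset[n]$, and $\varphi_{\rm full}=\varphi_{-\emptyset}$.

A procedure returns a fit $\hat\varphi=(\hat s,\hat L)$ and decisions $\hat\psi_{n+l}\in\{0,1\}$. The marginal and selective deployment risks of Bai and Jin (2026) are
$$
\mathrm{MDR}=\mathbb E[\hat L(Z_{n+1})\hat\psi_{n+1}],\qquad
\mathrm{SDR}=\mathbb E\left[\frac{\sum_{l=1}^m\hat L(Z_{n+l})\hat\psi_{n+l}}{1\vee\sum_{l=1}^m\hat\psi_{n+l}}\right].
$$
We want one of them to be at most $\alpha\in(0,1)$.

For i.i.d. data with law $P$, write $Pg=\int g\,dP$ and
$$H_\varphi(t)=P(s\le t),\qquad G_\varphi(t)=P[L\mathbf 1\{s\le t\}].$$
The *risk curve* is $\rho_\varphi=G_\varphi$ in the marginal case and $\rho_\varphi=G_\varphi/H_\varphi$ in the selective case, with $0/0=0$.

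Suppose the first test point is deployed when $\hat s(X_{n+1})\le\hat t$, where $\hat t=-\infty$ means abstention. The *calibration error* is
$$\mathrm{Err}=\mathbb E\big[(\rho_{\hat\varphi}(\hat t)-\alpha)^2\big].$$
Throughout, $\ell=\log n$, and $\tilde O,\tilde\Omega$ hide powers of $\ell$.

### 2.2 Related work

**Selective conformal inference.** Conformal selection (Jin and Candès, 2023) treats binary risks. In that setting, Bai and Jin (2024) and Gui et al. (2025) allow the score to depend on the calibration data; the latter also reveal data in an adaptive order. For general bounded risks, SCoRE, conformal risk control (Angelopoulos et al., 2024) and its improvement by Bai and Ramdas (2026) calibrate a given model.

**Inference without splitting.** Full conformal prediction refits for each candidate label (Vovk et al., 2005). The jackknife+ uses $n$ fits and guarantees miscoverage $2\alpha$ (Barber et al., 2021). Bhattacharyya et al. (2026) give assumption-free corrections for approximations to full conformal prediction. Stability has been used to establish validity (Ndiaye, 2022; Angelopoulos, 2026) and training-conditional coverage (Liang and Barber, 2025). We use it only to establish accuracy. Luo and Barber (2024) study limits on evaluating black-box algorithms.

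**Telescoping estimators.** The closest construction is the cram method of Jia et al. (2024), which is related to progressive validation (Blum et al., 1999). It evaluates each change in a learned policy on the data not yet used, in a fixed order, and gives asymptotic inference. Geometric levels come from multilevel Monte Carlo (Giles, 2008), where extra sampling near a discontinuity is known to help (Giles and Haji-Ali, 2019).

**Other ingredients.** We also use inverse sampling (Haldane, 1945), products of ratio estimates (Neal, 2001), adaptive importance weights (Beygelzimer et al., 2009), weighted exchangeability (Tibshirani et al., 2019), feedback updates (Gibbs and Candès, 2021) and randomized rounding of e-values (Xu and Ramdas, 2023).

## 3 General strategy: carrying an e-value across refits

### 3.1 Warm-up: where the held-out labels should be

The following calculation is only motivation. Suppose a model trained without $k$ labels has been calibrated, and we return half of those labels to the learner. The score moves by about $b=\sqrt{k/n}$, so decisions change only in a band of probability about $b$ around the cutoff.

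A uniform sample of $k/2$ points estimates the resulting change in risk with variance of order $b/k=(nk)^{-1/2}$. A sample of the same size inside the band gives variance of order $b^2/k=1/n$. We therefore release labels far from the cutoff first.

### 3.2 Ratios estimated from withheld points

Give each labeled point an independent $U_i\sim\mathrm{Unif}[0,1]$, and fix disjoint groups of indices in advance. Given a weight function $W\ge1$, a point of an unread group is *withheld* if $U_iW(X_i)\le1$ and is *released* otherwise.

The *history* consists of the successive sets of withheld indices and the values of all other points, including those in groups already read. The weight may be updated using the history, provided that it never decreases at any $x$.

Suppose $W\le\bar W$ for a constant $\bar W$. Let $a,b:\mathcal X\times\mathcal Y\to[0,1]$ be determined by the history, and put $\tilde a=aW/\bar W$ and $\tilde b=bW/\bar W$. Read the withheld points $z_1,\dots,z_{N'}$ of an unread group in index order. Starting from a budget $\kappa_0=k>0$, set
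$$
\theta_i=\min\{1,\kappa_{i-1}\},\qquad \kappa_i=\kappa_{i-1}-\theta_i\tilde b(z_i),\qquad R(a,b)=\frac1k\sum_{i=1}^{N'}\theta_i\tilde a(z_i).\tag{1}
$$
The statistic $R(a,b)$ estimates $Pa/Pb$. The budget stays nonnegative, so $\sum_i\theta_i\tilde b(z_i)\le k$.

**Lemma 3.1.** *If $Z_1,\dots,Z_{n+1}$ are exchangeable and $\Psi\ge0$ is determined by the history before the group is read, then*
$$\mathbb E[\Psi R(a,b)\,b(Z_{n+1})]\le\mathbb E[\Psi\,a(Z_{n+1})].$$

*Proof.* Draw a further independent uniform $U_{n+1}$ and let $J_i=\mathbf 1\{U_iW(X_i)\le1\}$. The variable $J_{n+1}W(X_{n+1})$ integrates to one over $U_{n+1}$. It therefore suffices to prove
$$\mathbb E[\Psi J_{n+1}R(a,b)\tilde b(Z_{n+1})]\le\mathbb E[\Psi J_{n+1}\tilde a(Z_{n+1})].$$

Fix an index $i$ in the group, and let $\theta_{(i)}$ be its coefficient in (1) when it is withheld. Exchanging $(Z_i,U_i)$ with $(Z_{n+1},U_{n+1})$ preserves the joint law.

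On $\{J_i=J_{n+1}=1\}$, both pairs satisfy every earlier withholding condition, because the weights increase. By induction over the updates, the exchange leaves the history unchanged. It thus preserves this event, as well as $\Psi$, $a$, $b$ and $\theta_{(i)}$. Hence
$$
\mathbb E[\Psi J_iJ_{n+1}\theta_{(i)}\tilde a(Z_i)\tilde b(Z_{n+1})]
=\mathbb E[\Psi J_iJ_{n+1}\theta_{(i)}\tilde b(Z_i)\tilde a(Z_{n+1})].
$$
Sum over $i$, divide by $k$, and use $\sum_iJ_i\theta_{(i)}\tilde b(Z_i)\le k$. ∎

Bai and Jin (2026) call $E\ge0$ a *risk-adjusted e-value* if its product with the test risk has mean at most one. Take $a=L\psi$ and $b=L'\psi'$ for two deployment rules $\psi,\psi'$. Lemma 3.1 converts an e-value $\Psi\psi(X_{n+1})$ for $L$ into an e-value $\Psi R(a,b)\psi'(X_{n+1})$ for $L'$. The conversion adds little noise when the two rules are close.

## 4 Risk control with adaptive withholding

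### 4.1 Construction

The procedure has $F$ stages, each with one fit and $T$ rounds of cutoff adjustment. Let $\tau_j$ be the last cutoff of stage $j$. For parameters $\Lambda\ge1$ and $\sigma>0$, stage $j$ uses the smoothed rule
$$
\psi_{j,t}(x)=\int_0^1\mathbf 1\{s_j(x)\le t-u\,w_j(t)\}\,du,
$$
where
$$
w_j(t)=\sigma+\frac{\ell^3}{n}S_j(t),\qquad S_j(t)=\sum_{i=1}^{j-1}\Lambda^{i+1}|t-\tau_i|.
$$
The smoothing is wider away from the earlier cutoffs, where fewer points remain withheld.

**Algorithm 1 (adaptive withholding).**

*Input:* the data, the learner, $\alpha$, integers $F,T\ge1$ with $2FT\le n$, an interval $I=[t_-,t_+]\subset[0,1]$, $\Lambda\ge1$, and positive numbers $\sigma,\eta,k_1,\dots,k_F$.

1. Fix $2FT$ disjoint groups of $N=\lfloor n/(2FT)\rfloor$ indices, two for each round. Stage $j$ consists of rounds $(j-1)T+1,\dots,jT$. Set $W_1\equiv\Lambda$, $g_0=h_0\equiv1$, $\Gamma_0=1$ and $t_1=t_+$.
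2. For $j=1,\dots,F$:
   - Let $M_j$ contain the indices $i$ in groups of stages $j,\dots,F$ with $U_iW_j(X_i)\le1$. Train $\varphi_j=(s_j,L_j)=\varphi_{-M_j}$.
   - In each round $r$ of the stage, put $g_r=L_j\psi_{j,t_r}$. Put $h_r=1$ in the marginal version and $h_r=\psi_{j,t_r}$ in the selective version. Compute
   $$\Gamma_r=\Gamma_{r-1}\,R(g_{r-1},g_r)\,R(h_r,h_{r-1}),$$
   reading one group for each ratio, with $(W,\bar W,k)=(W_j,\Lambda^j,k_j)$. If $r<jT$, let $t_{r+1}$ be the projection of $t_r+\eta(\alpha\Gamma_r-1)$ onto $I$.
   - Set $\tau_j=t_{jT+1}=t_{jT}$ and $W_{j+1}=\max\{W_j,\Lambda^{j+1}|s_j-\tau_j|\}$.
3. Let $p=\min\{1,\alpha\Gamma_{FT}\}$. With probability $1-p$, abstain on every test point. Otherwise deploy $\varphi_F$ on test point $l$ when $s_F(X_{n+l})\le\tau_F-V_lw_F(\tau_F)$, where the $V_l$ are independent uniforms.

For i.i.d. data, $\Gamma_r$ estimates the reciprocal of $\mathrm{Risk}_r=Pg_r/Ph_r$. The updates move $\alpha\Gamma_r$ toward one, and the final coin protects validity if they fail to do so.

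**Theorem 4.1.** *The following hold for every learner and every choice of inputs.*

1. *If $Z_1,\dots,Z_{n+1}$ are exchangeable, then in the marginal version $\Gamma_{FT}\psi_{F,\tau_F}(X_{n+1})$ is a risk-adjusted e-value for $L_F(Z_{n+1})$, and $\mathrm{MDR}\le\alpha$.*
2. *If the labeled and test data are i.i.d., the selective version has $\mathrm{SDR}\le\alpha$ for every $m$.*

*Proof.* In the marginal version the second ratio is $R(1,1)\le1$. Lemma 3.1 gives
$$\mathbb E[\Gamma_rg_r(Z_{n+1})]\le\mathbb E[\Gamma_{r-1}g_{r-1}(Z_{n+1})]\le\dots\le1.$$
Part 1 follows because $p\le\alpha\Gamma_{FT}$.

For i.i.d. data, Lemma 3.1 reads $\mathbb E[\Psi R(a,b)Pb]\le\mathbb E[\Psi Pa]$. Let $B=\{Ph_{r-1}>0\}$. Outside $B$ we have $Pg_{r-1}=0$. The lemma then forces $R(g_{r-1},g_r)Pg_r=0$, so $\Gamma_r\mathrm{Risk}_r=0$ almost surely there. Applying the lemma to the second ratio and then to the first gives
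$$
\mathbb E[\Gamma_r\mathrm{Risk}_r]\le\mathbb E\Big[\mathbf 1_B\Gamma_{r-1}R(g_{r-1},g_r)\frac{Pg_r}{Ph_{r-1}}\Big]\le\mathbb E[\Gamma_{r-1}\mathrm{Risk}_{r-1}]\le\dots\le1.
$$
Given the history and the set of deployed indices, each deployed test point has mean risk $\mathrm{Risk}_{FT}$. Thus $\mathrm{SDR}\le\mathbb E[p\,\mathrm{Risk}_{FT}]\le\alpha$. ∎

Calibration never uses the test features, so the decisions can be made as test points arrive.

### 4.2 Accuracy and power

Fix a constant $C_0$ and put $I^+=[t_--1/C_0,t_+]$. A fit is *regular* if:

- $H_\varphi$ is $C_0$-Lipschitz on $\mathbb R$;
- on $I^+$, $G_\varphi\ge1/C_0$ and $\rho_\varphi(t')-\rho_\varphi(t)\ge(t'-t)/C_0$ whenever $t<t'$;
- $\rho_\varphi(t^*)=\alpha$ for some $t^*\in[t_-+1/C_0,t_+-1/C_0]$.

We compare fits using the pseudometric
$$\mathrm{dist}(\varphi,\varphi')=\min\big\{b\ge0:\ P(|s-s'|+|L-L'|>b)\le b^2\big\}.$$

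**Assumption 4.2.** The data are i.i.d. For some $\beta\ge1$, with probability at least $1-\delta$, every $M\subset[n]$ with $|M|\le2n/\ell$ gives a regular fit satisfying
$$\mathrm{dist}(\varphi_{-M},\varphi_{\rm full})\le\sqrt{\beta|M|/n}.$$

This allows one label to move all predictions by $n^{-1/2}$, as happens in the high-dimensional example of Section 5.2. It also allows one label to change predictions arbitrarily on a set of probability $1/n$. For example, the inequality holds for a rule fitted separately on fixed cells of probability at most $\beta/n$. The learner need not be consistent.

We tune the algorithm by
$$
\Lambda=(n/K)^{1/F},\quad \sigma^2=\frac{\beta\ell^6\Lambda}{n},\quad \eta=\frac1{4C_0^3},\quad T=\lceil32C_0^5\ell\rceil+1,\quad k_j=\frac{N\Lambda^{-j}}{8C_0}.\tag{2}
$$
A wrong value of $C_0$ or $\beta$ does not affect Theorem 4.1.

**Theorem 4.3.** *Suppose Assumption 4.2 holds, $K\ge\beta\ell^7$ and $(n/K)^{1/F}\ge\ell$. There are $C,n_0$ depending only on $C_0$ such that, for $n\ge n_0$, either version of Algorithm 1 with tuning (2) satisfies the following.*

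1. *With probability at least $1-\delta-1/n$, the final fit omits at most $CK\ell$ labels.*
2. *The calibration error satisfies*
$$\mathrm{Err}\le C\Big(\frac{\beta\ell^6}{n}\Big(\frac nK\Big)^{1/F}+\delta\Big).$$
3. *The MDR, or in the selective version the limit of the SDR as $m\to\infty$, is at least $\alpha-C(\sigma^2+\delta)$.*

To measure power, fix a reward function $\mathrm{rew}:\mathcal X\times\mathcal Y\to[0,1]$ and define
$$\mathrm{Pow}_\varphi(t)=P[\mathrm{rew}\cdot\mathbf 1\{s\le t\}],\qquad \mathrm{Pow}^*=\sup\{\mathrm{Pow}_{\varphi_{\rm full}}(t):\rho_{\varphi_{\rm full}}(t)\le\alpha\}.$$
The oracle behind $\mathrm{Pow}^*$ trains on all $n$ labels and chooses its cutoff knowing $P$. Put
$$\mathrm{Regret}=\mathbb E[\mathrm{Pow}^*]-\mathbb E\Big[\frac1m\sum_{l=1}^m\mathrm{rew}(Z_{n+l})\hat\psi_{n+l}\Big].$$

**Assumption 4.4.** There is a nonrandom $\lambda\in[0,C_0]$ such that, on the event in Assumption 4.2, each of its fits $\varphi=\varphi_{-M}$ satisfies, for $t\in I^+$,
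$$
\mathrm{Pow}_\varphi(t)\ge\mathrm{Pow}^*+\lambda(\rho_\varphi(t)-\alpha)-C_0(\rho_\varphi(t)-\alpha)^2-\frac{C_0\beta(1+|M|)}{n}.
$$

This is a second-order expansion of power as a function of risk. It holds when that function has bounded curvature, its slope at $\alpha$ is within $O(\sqrt{\beta(1+|M|)/n})$ of $\lambda$, and each omitted label costs $O(\beta/n)$ in oracle power.

**Theorem 4.5.** *Under the conditions of Theorem 4.3 and Assumption 4.4, for every $m$,*
$$\mathrm{Regret}\le C\Big(\frac{\beta\ell^6}{n}\Big(\frac nK\Big)^{1/F}+\frac{\beta K\ell}{n}+\delta\Big).$$

Both theorems are proved in Appendix A.1. For fixed $F$, polylogarithmic $\beta$ and $\delta=O(1/n)$, the choice $K=n^{1/(F+1)}$ gives regret $\tilde O(n^{-F/(F+1)})$. Two fits already give $\tilde O(n^{-2/3})$.

**Corollary 4.6.** *Suppose Assumption 4.2 holds with $\beta\le n/\ell^8$, and $n\ge n_0$. Take $K=\beta\ell^7$ and $F=\lfloor\log(n/K)/\log\ell\rfloor$. With probability at least $1-\delta-1/n$ the final fit omits at most $C\beta\ell^8$ labels, and*
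$$\mathrm{Err}\le C(\beta\ell^8/n+\delta).$$
*If Assumption 4.4 also holds, then $\mathrm{Regret}\le C(\beta^2\ell^8/n+\delta)$.*

*Proof.* These choices give $F\ge1$ and $\ell\le\Lambda\le\ell^2$. ∎

## 5 Optimality

### 5.1 The number of fits and the need for adaptivity

A *$(K,F)$-procedure* sees the labeled data and may know the distribution of $X$. It accesses the learner only through at most $F$ calls $M\mapsto\varphi_{-M}$, each of which returns the entire fit. It then abstains, or returns a cutoff and one of these fits with $|M|\le K$. It need not control any risk.

The procedure is *oblivious* if its sets $M$ are drawn in advance, independently of the data. Splitting, cross-validation and telescoping over fixed folds all choose their sets in this way.

**Theorem 5.1.** *Fix $\alpha\in(0,1)$ and $I=[0.45,0.55]$, and consider the selective risk. There are $C_0,c>0$ depending only on $\alpha$ such that the following hold for $n\ge2$, $1\le K\le n$ and $F\ge1$. The suprema are over distributions and learners satisfying Assumption 4.2 with $\beta=1$ and $\delta=0$.*

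1. *If $(n/K)^{1/F}\ge4$, every $(K,F)$-procedure has*
$$\sup\mathrm{Err}\ge\frac{c}{F^4n}\Big(\frac nK\Big)^{1/F}.$$
2. *Every oblivious $(K,F)$-procedure has*
$$\sup\mathrm{Err}\ge c\min\big\{(nF)^{-2/3},(F^2nK)^{-1/2}\big\}.$$

The proof is in Appendix A.2. To compare with Theorem 4.3, run Algorithm 1 with $K/(C\ell)$ in place of $K$, and abstain if more than $K$ labels are omitted. This is a $(K,F)$-procedure, and it matches part 1 up to logarithms in the range stated in Section 1.1.

For polylogarithmic $K$, error $\tilde O(1/n)$ therefore requires $F\gtrsim\log n/\log\log n$, as in Corollary 4.6. By part 2, an oblivious procedure needs $F=\tilde\Omega(\sqrt n)$.

### 5.2 The power lost by splitting

Let $X\sim N(0,I_d)$ with $d=\lfloor n/4\rfloor+1$, and let $\vartheta$ be an unknown unit vector. The label $Y=(Y',Y'')$ has two parts. The first is $Y'=\mathrm{sign}(\vartheta^\top X)$. The second is an independent cost with density $1+12(\mu-\frac12)(y-\frac12)$ on $[0,1]$, whose mean $\mu\in[\frac12,\frac7{12}]$ is unknown.

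The risk is $Y''\mathbf 1\{Y'=1\}$ and the reward is one. With $\Phi$ the standard normal distribution function, the learner returns
$$s(x)=\Phi(\hat\vartheta^\top x/\|\hat\vartheta\|),\qquad\hat\vartheta=\sum_iY_i'X_i.$$

A *split procedure* trains on $n-k$ points, for a fixed $1\le k\le n/2$. It then selects using only the scores and risks of the other $k$ points, the test scores, and independent randomness. It must control the SDR conditionally on the training points. SCoRE, with or without boosting, is such a procedure.

**Proposition 5.2.** *Fix a sufficiently small $\alpha>0$. There are $c,C>0$ such that, for large $n$:*

1. *Assumptions 4.2 and 4.4 hold for the selective risk with $\beta=C\ell$, $\delta=1/n$ and suitable fixed $C_0$ and $I$. Hence Algorithm 1, tuned as in Corollary 4.6, has regret $O(\ell^{10}/n)$ for all $\vartheta,\mu,m$.*
2. *If $m\ge Cn$, every split procedure has regret at least $cn^{-1/2}$ for some $\mu$.*

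The proof is in Appendix A.3.

## 6 Extension: prediction sets

The marginal version applies to a trained conformity score $s(x,y)\in[0,1]$. Treat the pair $(X,Y)$ as the feature and take $L\equiv1$. Deploying a pair now means excluding its label, so Algorithm 1 returns
$$\hat C(x)=\{y:s_F(x,y)>\hat t\}.$$
The MDR is the miscoverage probability. Theorem 4.1 and Corollary 4.6 give the following.

**Corollary 6.1.** *For exchangeable data and every learner, $\mathbb P(Y_{n+1}\in\hat C(X_{n+1}))\ge1-\alpha$. Under Assumption 4.2 and the choices in Corollary 4.6, the set uses $O(\log n/\log\log n)$ fits, and its miscoverage conditional on $\hat C$ has mean squared deviation at most $C(\beta\ell^8/n+\delta)$ from $\alpha$.*

The same fits serve every test point and every candidate label.

## 7 Discussion

For stable learners with regular risk curves, exact risk control requires withholding very few labels, provided that they are chosen using the earlier fits.

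The results concern rates. We have not optimized the logarithms or constants, and we make no claim about this tuning at moderate sample sizes. The procedure is randomized, and its accuracy relies on upper bounds for $C_0$ and $\beta$. Our lower bounds do not cover methods that inspect the learner or train it on artificial data.

It would be useful to obtain the same selective guarantee and accuracy under exchangeability alone or under covariate shift, and to adapt to unknown stability.

## Appendix A. Technical proofs

### A.1 Proofs of Theorems 4.3 and 4.5

Constants depend only on $C_0$, and $n$ is large. Write $G_j,H_j,\rho_j,t_j^*$ for the quantities attached to $\varphi_j$, and put $\epsilon_j=(\beta\ell\Lambda^{-j})^{1/2}$. Since $F\le\ell$, the tuning gives, for $j\le F$,
$$
FT\lesssim\ell^2,\qquad N\gtrsim\frac n{\ell^2},\qquad\frac{\Lambda^j}n\le\ell^{-7},\qquad\frac1n\le\sigma^2\le\frac1\ell,\qquad\Lambda^j\epsilon_{j-1}^2=\beta\ell\Lambda.\tag{3}
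$$
In particular, $w_j$ is $2\ell^{-4}$-Lipschitz and uniformly $o(1)$ on $I$.

**Step 1: the withheld points.** Let $\pi_j=P[1/W_j]\ge\Lambda^{-j}$ and $\pi_0=1$. Given the history, the unread withheld pairs $(Z_i,U_i)$ are independent, each conditioned only on $U_iW_j(X_i)\le1$. This follows by induction, since each update tests these points separately against a condition fixed by the history. The corresponding law of $Z_i$ is $dQ_j=dP/(\pi_jW_j)$.

Consider a group that is unread at the start of stage $j$. Its withheld count $N_j$ is conditionally $\mathrm{Bin}(N_{j-1},\pi_j/\pi_{j-1})$, with $N_0=N$. If $N_{j-1}\ge N\pi_{j-1}/2$, the mean is at least $c\ell^5$. By Chernoff's bound, a relative deviation above $1/(2F)$ has probability at most $2e^{-c\ell^3}$. Hence, with probability at least $1-1/n$, all such counts satisfy
$$N\pi_j/2\le N_j\le2N\pi_j.\tag{4}$$
Then $|M_j|\le2n\pi_j\le2n/\ell$.

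If $j\ge2$ and $\varphi_{j-1}$ is regular, its bounded density gives
$$\pi_j\le P\min\{1,\Lambda^{-j}/|s_{j-1}-\tau_{j-1}|\}\lesssim\ell\Lambda^{-j}.$$
Also $\pi_1=1/\Lambda$. On the event in Assumption 4.2 we therefore get $|M_j|\lesssim n\ell\Lambda^{-j}$, which proves part 1 of Theorem 4.3. The triangle inequality also gives, for a constant $C_1$,
$$\mathrm{dist}(\varphi_i,\varphi_j)\le C_1\epsilon_i\qquad(1\le i<j).\tag{5}$$

Call stage $j$ *good* if (4), (5) and regularity hold at that stage and all earlier ones. This is determined by the history before its first group is read. All stages are good with probability at least $1-\delta-1/n$. Steps 2–4 concern a good stage.

**Step 2: the smoothed risk curve.** Let $\bar G_j(t)=\int_0^1G_j(t-uw_j(t))\,du$, and define $\bar H_j$ likewise. The risk $\bar\rho_j(t)$ of $\psi_{j,t}$ is $\bar G_j(t)$ or $\bar G_j(t)/\bar H_j(t)$. It is a weighted average of $\rho_j$ over $[t-w_j(t),t]\subset I^+$. Since $\rho_j$ is Lipschitz there,
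$$|\bar\rho_j(t)-\rho_j(t)|\lesssim w_j(t).\tag{6}$$

Almost everywhere, $\bar G_j'(t)=\int_0^1G_j'(t-uw_j(t))\,du+O(\ell^{-4})$, and similarly for $\bar H_j$. In the selective case, the identity $G_j'=\rho_j'H_j+\rho_jH_j'$ yields
$$\bar G_j'-\bar\rho_j\bar H_j'=\int_0^1(\rho_j'H_j)(t-uw_j(t))\,du+o(1).$$
Thus $\bar\rho_j'\ge1/(2C_0)$ in both cases. Also $(\log\bar\rho_j)'\le\bar G_j'/\bar G_j\le2C_0^2$. Regularity implies $\alpha,\bar\rho_j\in[1/C_0,1]$. Therefore $\chi_j=\alpha/\bar\rho_j$ satisfies
$$\chi_j\le C_0,\qquad\frac1{2C_0^2}\le-\chi_j'\le2C_0^3\quad\text{on }I.\tag{7}$$

By (5) and the density bound, $|G_i-G_j|+|H_i-H_j|\lesssim\epsilon_i$ uniformly. It follows that
$$|t_i^*-t_j^*|\lesssim\epsilon_i\qquad(i<j).\tag{8}$$

**Step 3: the size of one change of rule.** For $b>0$ and $t\in I$, we claim
$$P[W_j\mathbf 1\{|s_j-t|\le b\}]\lesssim\Lambda^jb^2+bS_j(t)+\beta\ell^2\Lambda.\tag{9}$$

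Let $B_{ij}$ be the exceptional set in (5), so that $P(B_{ij})\le C_1^2\epsilon_i^2$. The band in (9) has probability at most $2C_0b$. On it,
$$W_j\le\Lambda+\sum_{i=1}^{j-1}\Lambda^{i+1}\big(b+|t-\tau_i|+C_1\epsilon_i+\mathbf 1_{B_{ij}}\big).$$
The exceptional sets contribute $O(F\beta\ell\Lambda)$ to (9). Summing the geometric series, the other terms contribute at most a constant times $b\{\Lambda^j(b+\epsilon_{j-1})+S_j(t)\}$. Now use $b\epsilon_{j-1}\le b^2+\epsilon_{j-1}^2$ and (3) to obtain (9).

For a round $r$ of stage $j$, define
$$\Delta_r=|g_r-g_{r-1}|+|h_r-h_{r-1}|,\qquad v_r=\frac{P[W_j\Delta_r^2]+\Lambda^j(P\Delta_r)^2}{N}.$$
By (3), $v_r\lesssim1$.

Suppose $r$ is not the first round of its stage. Put $t=t_{r-1}$, $d=|t_r-t|$ and $w=w_j(t)$. Each cutoff $t-uw_j(t)$ moves by at most $2d$, so
$$\Delta_r\le2\min\{1,4d/w\}\,\mathbf 1\{|s_j-t|\le w+2d\}.$$
Hence $P\Delta_r\lesssim d$, and (9) gives
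$$Nv_r\lesssim\frac{d^2}{(w+d)^2}\Big[\Lambda^j(w+d)^2+(w+d)S_j(t)+\beta\ell^2\Lambda\Big].$$
We record two consequences:
$$Nv_r\lesssim\Lambda^jd^2+dS_j(t)+\beta\ell^2\Lambda,\tag{10}$$
$$v_r\lesssim d^2/\ell.\tag{11}$$
The second uses $\Lambda^j/N\lesssim\ell^{-5}$, $S_j(t)/N\lesssim w/\ell$ and $\beta\ell^2\Lambda/N\lesssim w^2/\ell^2$.

In the first round of a stage $j\ge2$, the cutoff $t=\tau_{j-1}$ and the width $w=w_j(t)=w_{j-1}(t)$ are unchanged. With $d=C_1\epsilon_{j-1}$,
$$\Delta_r\le d+2\min\{1,2d/w\}\mathbf 1\{|s_j-t|\le w+d\}+2\cdot\mathbf 1_{B_{j-1,j}}.$$
Since $W_j\le\Lambda^j$ and $P(B_{j-1,j})\le\min\{d,d^2\}$, (10) holds with this $d$. Throughout stage 1, we have the simpler bound $Nv_r\lesssim\Lambda$.

**Step 4: the error of one round.** Let $\mathcal F_r$ be the history just before the groups of round $r$ are read, and condition on it. Consider either ratio $R(a,b)$, and put $\mu=Pa/Pb$ and $k=k_j$. Both $Pa$ and $Pb$ lie in $[1/C_0,1]$. By (1),
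$$k(R(a,b)-\mu)=\sum_i\theta_i(\tilde a-\mu\tilde b)(z_i)-\mu\kappa_{N'}.$$

The sum is a martingale, because $Q_j\tilde a=\mu Q_j\tilde b$. Moreover, $\mathbb E\sum_i\theta_i^2\le\mathbb E\sum_i\theta_i\le k/Q_j\tilde b$. Its variance divided by $k^2$ is thus at most
$$\frac{P[W_j(a-\mu b)^2]}{k\Lambda^jPb}\lesssim v_r,$$
where we used $|\mu-1|\lesssim P\Delta_r$.

To bound the remaining budget, let $\phi(x)=x$ on $[0,1]$ and $\phi(x)=e^{x-1}$ for $x\ge1$. Checking the two ranges shows that $\phi(\kappa_i)\le\phi(\kappa_{i-1})e^{-\tilde b(z_i)}$. By (4), $N'Q_j\tilde b\ge4k$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\kappa_{N'}\le\exp(k-N'Q_j\tilde b/2)\le e^{-k}\le e^{-c\ell^5}.$$
Also $(\kappa_{N'}/k)^2\le\kappa_{N'}/k$.

Set $\Xi_r=\Gamma_r\mathrm{Risk}_r$, so $\Xi_0=1$. Each round multiplies $\Xi$ by two conditionally independent factors of the form $R(a,b)/\mu$. Whenever $\Xi_{r-1}\le2$, we conclude that
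$$
\big|\mathbb E[\Xi_r-\Xi_{r-1}\mid\mathcal F_r]\big|\le n^{-4},\qquad\mathbb E[(\Xi_r-\Xi_{r-1})^2\mid\mathcal F_r]\lesssim v_r+n^{-4}.\tag{12}
$$

**Step 5: tracking the oracle cutoff.** Put $c_1=1/(2C_0^2)$. Let $A_r\in\mathcal F_r$ be the event that the stage of round $r$ is good and $|\Xi_{r'}-1|\le c_1$ for all $r'<r$. These events decrease. Define
$$\tilde\Xi_r=1+\sum_{r'\le r}\mathbf 1_{A_{r'}}(\Xi_{r'}-\Xi_{r'-1}),\qquad D=\sigma+\max_{r\le FT}|\tilde\Xi_r-1|.$$
On $A_r$, the processes $\Xi$ and $\tilde\Xi$ agree through round $r$. We will show that $\mathbb ED^2\lesssim\sigma^2$.

Write
$$y_r=\alpha\Gamma_r-1=\Xi_r\chi_j(t_r)-1,\qquad x_r=|\chi_j(t_r)-1|.$$
Suppose rounds $r$ and $r+1$ belong to stage $j$, and $A_{r+1}$ holds. By regularity, $\Xi_r\chi_j(t)=1$ has a root in $I$. By (7), the update moves toward this root without passing it, so the projection is inactive. With $q=1-1/(16C_0^5)$, we get $|\Xi_r\chi_j(t_{r+1})-1|\le q|y_r|$. Consequently,
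$$
x_{r+1}\le qx_r+2C_0D,\qquad|y_{r+1}|\le q|y_r|+C_0|\Xi_{r+1}-\Xi_r|.\tag{13}
$$
Since $q^{T-1}\le1/n$, we have $x_{jT}\lesssim D$ on $A_{jT}$.

On that event let $e_j=\max_{i\le j}|\tau_i-t_i^*|$. By (8),
$$S_j(\tau_j)\lesssim\Lambda^j(e_j+\epsilon_{j-1}).$$
By (3), $\ell^3\Lambda^j\epsilon_{j-1}/n\le\sigma$. Thus $w_j(\tau_j)\lesssim\sigma+\ell^{-4}e_j$, and (6) gives $|\tau_j-t_j^*|\lesssim D+\ell^{-4}e_j$. The same holds at each earlier stage. Taking the maximum and absorbing the last term yields
$$e_j+w_j(\tau_j)\lesssim D\quad\text{on }A_{jT}.\tag{14}$$

Now take a round $r$ of a stage $j\ge2$, on $A_r$. By (6), (8) and (14), the stage begins with $x\lesssim D+\epsilon_{j-1}$. By (13) and (7), all its cutoffs through round $r$ lie within $C(D+\epsilon_{j-1})$ of $\tau_{j-1}$. The quantities in (10) therefore satisfy
$$d\lesssim D+\epsilon_{j-1},\qquad S_j(t)\lesssim\Lambda^j(D+\epsilon_{j-1}).$$
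Using (3), and including stage 1, we obtain
$$\mathbf 1_{A_r}v_r\lesssim\ell^{-5}D^2+\ell^{-2}\sigma^2.$$

By (12), $\tilde\Xi$ is a martingale plus a drift of total size at most $FTn^{-4}$. Doob's inequality gives
$$\mathbb ED^2\lesssim\sigma^2+\sum_r\mathbb E[\mathbf 1_{A_r}v_r]\lesssim\sigma^2+\ell^{-3}\mathbb ED^2.$$
The middle expression is finite, so $\mathbb ED^2\lesssim\sigma^2$.

Let $A=A_{FT}$. If every stage is good but $A$ fails, then $D>c_1$. Hence
$$\mathbb P(A^c)\lesssim\sigma^2+\delta.\tag{15}$$

**Step 6: the final coin.** Within the last stage, $|t_{r+1}-t_r|=\eta|y_r|$ on $A_{r+1}$. Combining (11), (12) and (13) gives
$$\|\mathbf 1_{A_{r+1}}y_{r+1}\|_2\le(q+C\ell^{-1/2})\|\mathbf 1_{A_r}y_r\|_2+Cn^{-2}.$$
The coefficient is at most $(1+q)/2$, and the norm in the first round of the stage is bounded. By the choice of $T$,
$$\mathbb E[\mathbf 1_A(1-p)]\le\mathbb E[\mathbf 1_A|y_{FT}|]\lesssim1/n.\tag{16}$$

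**Step 7: conclusions.** On $A$, (14) implies
$$|\rho_F(\tau_F-uw_F(\tau_F))-\alpha|\lesssim D\qquad(0\le u\le1).\tag{17}$$
Together with (15) and (16), this proves part 2 of Theorem 4.3.

On $A$ we also have $\mathrm{Risk}_{FT}=\alpha\tilde\Xi_{FT}-y_{FT}\mathrm{Risk}_{FT}$. Therefore
$$
\big|\mathbb E[\mathbf 1_A(\mathrm{Risk}_{FT}-\alpha)]\big|\le|\mathbb E\tilde\Xi_{FT}-1|+\mathbb E[\mathbf 1_{A^c}D]+\frac Cn\lesssim\sigma^2+\delta,\tag{18}
$$
using $\mathbf 1_{A^c}D\le\mathbf 1_{A^c}+D^2$. The quantity in part 3 equals $\mathbb E[p\,\mathrm{Risk}_{FT}]$, so that part follows.

The power of the algorithm is
$$\mathbb E\Big[p\int_0^1\mathrm{Pow}_{\varphi_F}(\tau_F-uw_F(\tau_F))\,du\Big].$$
On $A$, the plain average of $\rho_F$ over these cutoffs differs from $\mathrm{Risk}_{FT}$ by $O(w_F(\tau_F)^2)$. Indeed, the difference is zero in the marginal case. In the selective case its size is at most $C_0$ times the absolute covariance of two Lipschitz functions over an interval of length $w_F(\tau_F)$.

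Intersect $A$ with the event in Assumption 4.2. On this intersection, Assumption 4.4, (14) and (17) bound the integral from below by
$$\mathrm{Pow}^*+\lambda(\mathrm{Risk}_{FT}-\alpha)-CD^2-C\beta K\ell/n.$$
Taking expectations and using (15), (16) and (18) proves Theorem 4.5. ∎

### A.2 Proof of Theorem 5.1

**Construction.** Let $X=(x_1,x_2)$ be uniform on $[\frac14,\frac34]\times[0,1]$, and let $Y\in\{-1,1\}$. With $\alpha_0=\min\{\alpha,1-\alpha\}$, take
$$L=\alpha+\alpha_0(x_1+Y/4-3/8)\in[0,1].$$

Divide the range of $x_2$ into $n'\ge n$ equal cells. We let $n'\to\infty$ with everything else fixed, and $o(1)$ refers to this limit. Let $\xi_i(x_2)$ be functions that are constant on cells, with independent uniform signs as values.

We will choose scales $k_i\le n$ with successive ratios at least 4. Put $b_i=\frac1{200}\sqrt{k_i/n}$, so that $\bar b=\sum_ib_i\le0.01$. Given $n-|M|$ training points, the learner returns
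$$s(x)=x_1+\sum_{i:\,k_i\ge|M|}b_i\xi_i(x_2)$$
on cells containing no training point, and $s(x)=x_1$ on the other cells.

Under the null law, $Y$ is uniform and independent of $X$. Under alternative $i$,
$$\mathbb E[Y\mid X]=\nu_i\xi_i(x_2)\mathbf 1\{x_1\in J\},$$
for an interval $J$ and $0<\nu_i\le1/25$.

**Assumption 4.2 holds.** The cells of the points in $M$ have probability at most $|M|/n$. Elsewhere, $\varphi_{-M}$ and $\varphi_{\rm full}$ differ by at most $\sum_{k_i<|M|}b_i\le\sqrt{|M|/n}$. This proves stability.

The density of $s$ is at most 2, and equals 2 on $[0.44,0.55]$. On this interval, under every law above,
$$\big|\mathbb E[x_1+Y/4\mid s\le t]-(t/2+1/8)\big|\le0.015,\qquad\big|\mathbb E[x_1+Y/4\mid s=t]-t\big|\le0.02.$$
Thus $\rho'\ge0.12\alpha_0$, $|t^*-1/2|\le0.03$, and $G$ is bounded below. Every fit is regular for a constant $C_0(\alpha)$.

**Separation.** In both parts, $\nu_ib_i$ will have a common value $\Delta$. Let $\rho^0$ and $\rho^i$ be the risk curves of the returned fit under the null and alternative $i$. Let $\mathcal B$ be the event that a fit is returned and
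$$|\rho^0(\hat t)-\alpha|<\alpha_0\Delta/8.$$
It is determined by the output.

Under the null, whenever $H(t)>0$, the mean $\mathbb E[x_1\mid s\le t]$ is within $\bar b/2$ of $(1/4+\min\{t,3/4\})/2$. On $\mathcal B$ we therefore have $|\hat t-1/2|\le2\bar b$.

We will choose $k_i\ge K$ and $J\supset[\frac12-3\bar b,\frac12+3\bar b]$. The returned fit then contains every component $\xi_i$. With probability tending to one, the averages over cells of $\xi_i$ and of $\xi_i\xi_{i'}$, $i\ne i'$, are $o(1)$. The training cells have total probability $o(1)$. Hence, on $\mathcal B$,
$$\rho^i(\hat t)-\rho^0(\hat t)=-\frac{\alpha_0\nu_ib_i}{2H(\hat t)}+o(1).$$
So the squared error is at least $c\Delta^2$ outside $\mathcal B$ under the null, and on $\mathcal B$ under an alternative, apart from events of vanishing probability.

**Information.** Let $\mathbb P_0$ and $\mathbb P_i$ include the randomness of the signs. The labeled points occupy distinct cells with probability $1-o(1)$; condition on this.

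The labeled data then have the same law under $\mathbb P_0$ and $\mathbb P_i$. Given the data, all signs are independent. Their laws agree, except that under $\mathbb P_i$ the sign $\xi_i$ on the cell of point $l$ has mean $\nu_iY_l\mathbf 1\{x_{l,1}\in J\}$.

Give the procedure all other signs for free. A call can reveal this sign only if $l\in M$ and $|M|\le k_i$. Each biased sign revealed adds at most
$$-\tfrac12\log(1-\nu_i^2)\le\nu_i^2$$
to the Kullback–Leibler divergence between the transcripts.

**Part 1.** Put $\Lambda=(n/K)^{1/F}$ and $k_0=K$. For $1\le i\le F$, choose
$$k_i=K\Lambda^i,\qquad\nu_i=\tfrac1{25}(F^3k_{i-1})^{-1/2},\qquad J=[\tfrac14,\tfrac34].$$
Then $\Delta^2\asymp\Lambda/(F^3n)$. If $\mathbb P_0(\mathcal B)\le1/2$, the null gives the claim.

Otherwise, let $\mathcal N_i$ be the event that no call has $k_{i-1}<|M|\le k_i$. On $\mathcal B$, one call has $|M|\le K$, so at least one of these $F$ ranges is empty. Thus $\mathbb P_0(\mathcal B\cap\mathcal N_i)\ge1/(2F)$ for some $i$.

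Halt the procedure just before its first call in that range. The halted procedure sees at most $Fk_{i-1}$ biased signs, and its transcript determines $\mathcal B\cap\mathcal N_i$. By the chain rule and Pinsker's inequality, its two laws differ by at most $1/(25F)$ in total variation.

Hence $\mathbb P_i(\mathcal B)\ge1/(4F)$, and the error averaged over the signs is at least $c\Delta^2/F$. Some fixed choice of signs has at least this error.

**Part 2.** Use one component, with
$$k_1=\max\{K,(n/F^2)^{1/3}\},\qquad\nu_1=\tfrac1{25}\big(Fk_1\sqrt{k_1/n}\big)^{-1/2},\qquad J=[\tfrac12-3b_1,\tfrac12+3b_1].$$
The choice of $k_1$ ensures $\nu_1\le1/25$.

The calls with $|M|\le k_1$ omit at most $Fk_1$ points in total, chosen independently of the data. Each lies in $J$ with probability $12b_1$. The divergence is therefore at most $12Fk_1b_1\nu_1^2<1/100$. It follows that $\mathbb P_0(\mathcal B^c)+\mathbb P_1(\mathcal B)\ge1/2$, and some choice of law and signs has error at least
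$$c\Delta^2\asymp\frac1{F\sqrt{nk_1}}=\min\{(nF)^{-2/3},(F^2nK)^{-1/2}\}.\qquad∎$$

### A.3 Proof of Proposition 5.2

Write $\hat\vartheta=a\vartheta+\zeta$, where $a=\sum_i|\vartheta^\top X_i|$ and $\zeta=\sum_i\zeta_i$. The $\zeta_i$ are independent standard Gaussian vectors in $\vartheta^\perp$, independent of $a$. Put $\gamma=a/\|\zeta\|$.

A fresh score is uniform, and its conditional mean risk is $\mu f_\gamma(s)$, where $f_\gamma(t)=\Phi(\gamma\Phi^{-1}(t))$. Thus
$$\mathrm{Pow}(t)=t,\qquad\rho(t)=\mu\int_0^1f_\gamma(ut)\,du.$$
For $t\in(0,1)$, this function is smooth, with $\partial_t\rho>0$ and $\partial_\gamma\rho<0$.

Let $\gamma\in[1.1,1.7]$. The formula $f_\gamma'(t)=\gamma\exp\{-(\gamma^2-1)\Phi^{-1}(t)^2/2\}$ shows that $\rho''>0$ on $(0,\frac12]$, and that $\rho'(t)\to0$ uniformly as $t\to0$. For small $\alpha$, the tangent at the root $t^*=t^*(\gamma,\mu)$ therefore stays below $\rho(\frac12)$ on $[0,1]$. Convexity on $[0,\frac12]$, monotonicity and compactness give
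$$\rho(t)\ge\alpha+\rho'(t^*)(t-t^*)+c(t-t^*)^2\qquad(0\le t\le1).\tag{19}$$
Both $\partial_\gamma t^*$ and $-\partial_\mu t^*$ are bounded below by positive constants.

Let $\gamma_j$ be the value of $\gamma$ for $j\in[n/2,n]$ training points, and put $\bar\gamma_j=\sqrt{2j/(\pi(d-1))}$. Here $a$ is a sum of $j$ half-normal variables, and $\|\zeta\|^2/j$ is an independent $\chi^2_{d-1}$ variable. Hence
$$\mathbb E\gamma_j=\bar\gamma_j+O(1/n),\qquad\mathrm{Var}(\gamma_j)=O(1/n),$$
and $\gamma_j\in[1.1,1.7]$ except with probability $O(e^{-cn})$.

**Part 1.** By Gaussian tail bounds, the following hold together with probability at least $1-1/n$. The design matrix has operator norm $O(\sqrt n)$, we have $a\asymp\|\zeta\|\asymp n$, and
$$\max_i|\vartheta^\top X_i|\lesssim\sqrt\ell,\qquad\max_i|\langle\zeta,\zeta_i\rangle|\lesssim n\sqrt\ell,\qquad|\gamma_n-\bar\gamma_n|\lesssim\sqrt{\ell/n}.$$

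On this event, deleting any $M$ moves $\hat\vartheta$ by $O(\sqrt{n|M|})$. The change in a fresh score is thus bounded by the absolute value of a Gaussian variable with variance $O(|M|/n)$. This proves stability with $\beta=C\ell$.

The deletion changes $a$ by $O(\sqrt\ell|M|)$. It changes $\|\zeta\|^2$ by at most
$$2\sum_{i\in M}|\langle\zeta,\zeta_i\rangle|+\Big\|\sum_{i\in M}\zeta_i\Big\|^2\lesssim n\sqrt\ell|M|.$$
So $|\gamma_{-M}-\gamma_n|\lesssim\sqrt\ell|M|/n=o(1)$ when $|M|\le2n/\ell$. All these fits are regular on $I=[t_-,\frac12]$, for small fixed $t_-$ and large $C_0$.

Finally, expand the inverse of $\rho$ at $\alpha$, and take $\lambda=1/\rho'(t^*)$ evaluated at $\bar\gamma_n$. For $t\in I^+$,
$$t\ge t^*(\gamma_n,\mu)+\lambda(\rho(t)-\alpha)-C\big[(\rho(t)-\alpha)^2+|\gamma_{-M}-\gamma_n|+(\gamma_n-\bar\gamma_n)^2\big].$$
This implies Assumption 4.4.

**Part 2.** Condition on the training points, with $\gamma=\gamma_{n-k}\in[1.1,1.7]$. Let $\hat t$ be the fraction of test points selected, and let $s_{(l)}$ be the ordered test scores.

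Among sets of a given size, the lowest scores have the smallest conditional mean risk. Since $f_\gamma$ is increasing and 2-Lipschitz, the Dvoretzky–Kiefer–Wolfowitz inequality gives
$$\alpha\ge\mathrm{SDR}\ge\mathbb E\rho(\hat t)-2\,\mathbb E\max_l|s_{(l)}-l/m|\ge\mathbb E\rho(\hat t)-Cm^{-1/2}.$$
Combining this with (19) yields
$$t^*-\mathbb E\hat t\ge c\,\mathbb E(\hat t-t^*)^2-Cm^{-1/2}.$$

Compare $\mu=\frac12$ with $\mu=\frac12+1/(12\sqrt k)$. The two laws of the selection step's inputs have divergence at most $1/12$, while the two values of $t^*$ differ by at least $c/\sqrt k$. By Le Cam's two-point bound, the average of the two mean squared errors is at least $c/k$.

The law of $\gamma$ does not depend on $\mu$. The moment bounds above and a Taylor expansion give
$$\mathbb E[\mathrm{Pow}^*]-\mathbb E\,t^*(\gamma_{n-k},\mu)\ge ck/n-C/n,$$
where values of $\gamma$ outside $[1.1,1.7]$ contribute $O(e^{-cn})$. Averaged over the two values of $\mu$, the regret is therefore at least
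$$c\Big(\frac kn+\frac1k\Big)-\frac Cn-\frac C{\sqrt m}.$$
This is at least $c'n^{-1/2}$ when $n$ and $m/n$ are large enough. ∎
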